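# Short Warping Series: A Logarithmic Threshold for Lossless Time-Series Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Warping Series (RWS) represent a time series of length $L$ by its Dynamic Time Warping (DTW) distances to random series of length at most $D$. The method is fast because $D$ is much smaller than $L$, but it has not been known how much such short series can see. We show that, with polynomially many features, the threshold for a lossless embedding of noisy signals is $D=\Theta(\log L)$. For every bounded signal observed with independent noise of a fixed level, $D=O(\log L)$ suffices to reconstruct every sample, stably and by linear programming. Conversely, for $D\le c\log L$ there are noisy signals on which the features depend on all but $o(L)$ of the samples only through their sum and their sum of squares. RWS then performs at chance on a problem that the DTW nearest-neighbor rule solves from one example per class. No other choice of reference series, even infinitely many, improves the threshold by more than a factor $O(\log\log L)$. Without noise, length $\Omega(L)$ is necessary.

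## 1 Introduction

DTW has been a standard way to compare time series for three decades (Berndt and Clifford, 1994), and much effort has gone into turning it into features for learning. Global alignment kernels (Cuturi et al., 2007) and vectors of distances to training series (Kate, 2016) take time quadratic in the length $L$ for each comparison. Wu et al. (2018a) avoid this cost with RWS, which compares the input with $R$ short Gaussian series. We call these series *probes*. Their convergence theorem bounds the number of probes needed to approximate the resulting kernel. It does not say what that kernel retains about the input. The premise that short probes capture a long series rests on experiments, and the companion paper (Wu et al., 2018b) leaves the success of such probes to future theory.

A second line of work asks when a distance embedding is lossless. Hu et al. (2023, 2026) recover a binary sequence of length at most $L$ from $O(L)$ designed DTW queries, whose length is also of order $L$. Inversion results for pooling (Bruna et al., 2014) and max filtering (Cahill et al., 2022) likewise use templates of the same dimension as the signal. In shotgun sequencing, reads of logarithmic length determine a random string (Motahari et al., 2013), but there the substrings are observed directly. A DTW probe returns one number, attained wherever the probe fits best, so one part of a series can hide another. We know of no earlier result that determines how long DTW queries must be.

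In this paper we answer that question for bounded signals with independent noise, in the spirit of smoothed analysis (Spielman and Teng, 2004). Theorem 1 shows that polynomially many RWS probes of length $O(\log L)$ determine the whole series, whatever the signal. Theorem 2 gives a matching lower bound in a strong form: two short stretches at the ends of a series can hide everything between them. It also gives the bound $\Omega(\log L/\log\log L)$ for all probes simultaneously, which covers the exact kernel and learned or adaptive probes. Theorem 3 shows that the noise is essential, since without it the required length is linear.

## 2 DTW and Random Warping Series

We use DTW with squared Euclidean cost and no window. Asymptotic statements refer to $L\to\infty$, and $L$ is assumed large throughout. Logarithms are natural, and $\Lambda=\lceil\log L\rceil$.

**Alignments as Intervals.** An alignment of $x\in\mathbb R^L$ with $\omega\in\mathbb R^d$ is a sequence of nonempty integer intervals $I_1,\dots,I_d$ with $\min I_1=1$, $\max I_d=L$ and $\min I_{j+1}\in\{\max I_j,\max I_j+1\}$. The DTW distance is
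$$\phi_\omega(x)=\min_{I_1,\dots,I_d}\ \sum_{j}\sum_{i\in I_j}(x_i-\omega_j)^2. \tag{1}$$
Write $n_j=|I_j|$ and $s_j=\sum_{i\in I_j}x_i$. As a function of $\omega$, the cost of a fixed alignment is $\sum_j(n_j\omega_j^2-2s_j\omega_j)$ plus a constant.

For a reference value $w\in\mathbb R$, put $p_j=\omega_j^2-w^2$ and $q_j=2(\omega_j-w)$. If sample $i$ lies in $e_i\ge1$ intervals, the cost equals
$$\sum_i e_i(x_i-w)^2-\sum_j(q_js_j-p_jn_j). \tag{2}$$
We call $q_js_j-p_jn_j$ the *gain* of index $j$.

An alignment is *reduced* if overlapping intervals are always equal singletons. Some optimal alignment is reduced, because a shared endpoint can be deleted from any interval with at least two samples.

**The RWS Embedding.** RWS draws $R$ independent probes $\omega^{(1)},\dots,\omega^{(R)}$. Each has a length uniform in $\{1,\dots,D\}$ and independent $N(0,\sigma^2)$ entries. The features of $x$ are the numbers $\phi_{\omega^{(i)}}(x)$, and the exact kernel is $k(x,y)=\mathbb E[\phi_\omega(x)\phi_\omega(y)]$.

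**Definition 1.** A series $x$ is *$D$-identifiable* if no other series $y$, of any length, has $\phi_\omega(y)=\phi_\omega(x)$ for all probes of length at most $D$.

Since (1) is continuous in $\omega$, this says that the exact kernel separates $x$ from every other series, for any $\sigma>0$.

**Noisy Signals.** We observe $x=\mu+\xi$. The signal $\mu\in[-1,1]^L$ is arbitrary and unknown. The noise has *level* $\nu$, meaning that its entries are independent and are either all uniform on $[-\nu,\nu]$ or all $N(0,\nu^2)$.

## 3 Lossless Embedding via Short Random Series

### 3.1 Reconstruction from Random Warping Series

Fix $0<\nu\le1$. Let $m=\lceil C\nu^{-2}\log L\rceil$ for a large absolute constant $C$, let $r=3\sqrt m$, and let $\log^2L\le\sigma\le L$. Then $\sigma\ge50rm$.

For $u\in\{\pm1\}^m$, let $Q_u\subset\mathbb R^{m+2}$ be the box
$$\omega_1,\omega_{m+2}\in\sigma+[0,1/L],\qquad \omega_{j+1}\in\sigma\big(1+4u_j+[0,\nu/24]\big)\quad(1\le j\le m).$$
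For $1\le t\le L-m-1$, let $\pi_t$ be the alignment
$$[1,t],\ \{t+1\},\ \dots,\ \{t+m\},\ [t+m+1,L].$$

On these boxes DTW behaves like a max-pooled convolution, one of the features used by ROCKET (Dempster et al., 2020). The two outer entries also record where the maximum occurs.

**Proposition 1.** *If $y\in[-r,r]^L$ and $\omega\in Q_u$, every optimal alignment is some $\pi_t$. With $w=\sigma$ in (2), the cost of $\pi_t$ is*
$$H-\sum_{j=1}^m q_{j+1}y_{t+j}+\rho_t,\qquad 0\le\rho_t\le3\sigma, \tag{3}$$
*where $H$ does not depend on $t$.*

*Proof.* Let $H=\sum_i(y_i-\sigma)^2+\sum_{j=2}^{m+1}p_j$. For the two outer indices,
$$p_j-q_jy_i=(\omega_j-\sigma)(\omega_j+\sigma-2y_i)\in[0,3\sigma/L],$$
which gives (3). For the inner indices, $p_j\ge3\sigma^2$ and $|q_j|\le10\sigma$. Hence each $\pi_t$ costs at most $H+10\sigma rm+3\sigma$.

Any other alignment uses a sample twice or gives an inner index a second sample. Either contributes at least $\sigma^2/2$ to (2). The cost is then at least $H-10\sigma rm+\sigma^2/2$, which is larger. ∎

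Let $\mathcal F$ be the space of polynomials $f(\omega)=a_0+\sum_{j=1}^{m+2}(a_j\omega_j^2+a_j'\omega_j)$. Let $\|f\|$ be the largest absolute value of a nonconstant coefficient.

> **Algorithm 1: Reconstruction from RWS features**
>
> **Input:** the probes, a tolerance $\epsilon$, and numbers $\hat\phi_i$ within $\epsilon$ of $\phi_{\omega^{(i)}}(x)$.
>
> For each $u\in\{\pm1\}^m$:
> 1. By linear programming, find $f\in\mathcal F$ with $|f(\omega^{(i)})-\hat\phi_i|\le\epsilon$ for all $\omega^{(i)}\in Q_u$. Skip $u$ if there is none.
> 2. Round the coefficient $a_1$ to an integer $t$.
> 3. For each singleton $I_j=\{i\}$ of $\pi_t$, set $\hat x_i=-a_j'/2$.
>
> **Output:** $\hat x$.

The algorithm solves $2^m=L^{O(\nu^{-2})}$ linear programs, each with $O(m)$ variables and at most $2R$ constraints.

**Theorem 1.** *Let $x$ be any signal with uniform or Gaussian noise of level $\nu\in(0,1]$. The following hold with probability $1-o(1)$, uniformly in the signal.*

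*(a) The series $x$ is $(m+2)$-identifiable.*

*(b) Let $m+2\le D\le L$, $\log^2L\le\sigma\le L$ and $R\ge L^{B_0}$, for a suitable $B_0=O(\nu^{-2}\log(2/\nu))$. For every $0\le\epsilon\le L^{-7}$ and every valid input, Algorithm 1 returns $\hat x$ with $\|\hat x-x\|_\infty\le L^6\epsilon$.*

The proof uses two lemmas, proved in the Appendix.

**Lemma 1.** *With probability $1-o(1)$, we have $\|x\|_\infty\le r$, and for every $t$ there is a box $Q_u$ throughout which $\pi_t$ is optimal for $x$.*

**Lemma 2.** *Under the conditions of (b), with probability $1-o(1)$ every box contains probes, and the following holds for every $u$ and every $f\in\mathcal F$ with $\|f\|>0$. The fraction of the probes in $Q_u$ that satisfy $|f(\omega)|\le L^{-6}\|f\|$ is less than $1/L$.*

The way we combine Lemma 2 with the pigeonhole principle follows the lower Lipschitz bound of Cahill et al. (2022).

*Proof of Theorem 1.* Let $f_t\in\mathcal F$ be the cost of $\pi_t$ for $x$. Every position, including $1$ and $L$, is a singleton of some $\pi_t$.

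(a) Suppose $y$ has the same distances as $x$. Probes of length one show that $y$ has length $L$. Fix $t$ and take the box from Lemma 1, say with $\sigma=L$. On that box, $f_t$ is the minimum of the finitely many cost polynomials of $y$, so it is identical to one of them. The corresponding interval lengths sum to $L$, so that alignment is $\pi_t$. The linear coefficients show that $y$ and $x$ agree on its singletons. Hence $y=x$.

(b) Suppose step 1 finds $f$. By Proposition 1, some $\pi_t$ is optimal for at least a $1/L$ fraction of the probes in $Q_u$. On these probes $|f-f_t|\le2\epsilon$. Lemma 2 gives $\|f-f_t\|\le2L^6\epsilon<1/2$. So step 2 finds this $t$, and every value set in step 3 has error at most $L^6\epsilon$.

On the box that Lemma 1 provides for a given $t$, the program has the solution $f_t$, and the preceding argument applies with that $t$. Thus every coordinate is set. ∎

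The proof uses only two properties of $\mu$: it is independent of $\xi$, and $\sum\mu_i^2\le m$ on every window of length $m$. The theorem therefore also covers centered Gaussian series whose covariance has eigenvalues in $[\nu^2,1/2]$. After scaling, this includes every stationary Gaussian process whose spectral density is bounded above and away from zero.

### 3.2 Blindness of Shorter Warping Series

**Definition 2.** A *frame* is a signal on an initial and a final stretch of total length at most $L^{0.9}$. The remaining samples form the *core* $z$. A core is *admissible* if $\|z\|_\infty\le1/2$ and all its interval sums have absolute value at most $L^{0.6}$. Given the frame and its noise, a probe is *blind* if $\phi_\omega$, as a function of the admissible core, depends only on $\sum z_i$ and $\sum z_i^2$.

The core is arbitrary subject to these conditions, so it may include noise of its own.

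**Theorem 2.** *Let the noise be uniform of level $0\le\nu\le1/20$.*

*(a) For every $B>0$ there are $c>0$ and frames with the following property. If $D\le c\log L$, $R\le L^B$ and $L^{-1/20}\le\sigma\le L$, then with probability $1-o(1)$ all $R$ probes of RWS are blind.*

*(b) There are frames for which, with probability $1-o(1)$, every probe of length at most $\log L/(2000\log\log L)$ is blind.*

For fixed $\nu\in(0,1/20]$ and $B\ge B_0$, Theorems 1(b) and 2(a) apply to the same noise, the same $R$ and the same $\sigma$. Only $D$ changes, and it changes by a constant factor.

The frame consists of layers whose amplitude grows outward. Each layer contains many slightly edited copies of the layers inside it. We show that whatever a probe gains in the interior, it can also gain in an unused outer layer.

**The Frame.** Fix an integer $1\le M\le1+\log L/(2000\log\log L)$ and put
$$K=\lfloor L^{1/(100M)}\rfloor,\qquad \eta=\frac1{8M},\qquad \theta=\frac\eta{50},\qquad A_l=\frac12+4\eta l,$$
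$$b_l=\lceil L^{0.6}\rceil K^{4l},\qquad Z_l=K^2b_{l-1},\qquad N_l=KZ_l.$$
Then $K\ge\Lambda^{15}$, $\theta\ge1/\Lambda$, $A_M=1$ and $b_M\le2L^{0.64}$.

A word over $\{\pm1\}$ has a *slot* between each two adjacent letters and at both ends. An *edited copy* inserts an independent random word in every slot. The inserted word has length $a\ge0$ with probability $(1-\theta)\theta^a$, and its signs are uniform and independent.

Let $W_0=(+1)$, and define $W_1,\dots,W_M$ in turn, always with fresh edits.

- A *block* of level $\alpha$ concatenates $b_0$ edited copies of $W_0$ and $K^{\alpha-l}$ edited copies of each $W_l$ with $1\le l<\alpha$.
- A *zone* concatenates $\Lambda$ blocks.
- The word $W_\alpha$ consists of five zones $Y_i$ separated by four constant *runs*:
$$W_\alpha=Y_1\,(+1)^{N_\alpha}\,Y_2\,(-1)^{N_\alpha}\,Y_3\,(-1)^{N_\alpha}\,Y_4\,(+1)^{N_\alpha}\,Y_5 .$$

From left to right, the series consists of *territories* $M,\dots,1$, then the core, then territories $1,\dots,M$. Each territory has length $\lfloor L^{0.8}\rfloor$. In each territory $l$, the signal equals $A_lW_l$ on a central stretch, called a *layer*, and is zero elsewhere. We attach the noise of a layer to its letters, so it is defined whatever their number.

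Call the frame *sound* if every zone of level $\alpha$ has length at most $Z_\alpha$, and the frame noise in any interval of length $n$ sums to at most $\sqrt{n\Lambda}$ in absolute value. The first condition implies $|W_\alpha|\le b_\alpha$, so the layers fit in their territories.

The frame is sound with probability $1-o(1)$. Indeed, given the length bounds at lower levels, a block has at most $2Kb_{\alpha-1}$ letters before editing. A zone then has expected length at most $4\Lambda Kb_{\alpha-1}$, and exceeds $Z_\alpha$ with probability at most $4\Lambda/K$. The noise condition follows from Hoeffding's inequality.

With a sound frame and an admissible core, all samples lie in $[-2,2]$. An interval of length $n$ and sum $s$ lying between the two layers $\alpha$ satisfies
$$|s|\le Z_\alpha,\qquad |s|\le A_{\alpha-1}n+\sqrt{n\Lambda}. \tag{4}$$

**Outer Layers Imitate Inner Layers.** A *weight vector* of length $k\le\Lambda$ is a list $v=(p_j,q_j)_{j\le k}$ with $p_j\ge|q_j|/2>0$. For interval lengths $n_j$ and sums $s_j$, put
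$$G_v=\sum_j\big(q_js_j-p_j(n_j-1)\big).$$
This is the total gain up to a constant.

A *placement* in a layer $l$ gives each index either a nonempty interval of that layer or a *wildcard*. The intervals must be consecutive, each starting just after the preceding one ends. A wildcard occupies no position and counts as $n_j=1$, $s_j=\operatorname{sgn}(q_j)(A_l+\nu)$. We add a formal layer $0$, in which every index must be a wildcard.

A block *beats* a layer for $v$ if it contains $k$ consecutive nonempty intervals whose $G_v$ is at least that of every placement in the layer.

A *class* is a set of weight vectors with the same length and the same signs of the $q_j$, with a member $v$ such that every member $v'$ satisfies
$$|q_j'-q_j|\le\theta|q_j|+\theta\|q\|_\infty/L,\qquad |p_j'-p_j|\le\theta p_j+\theta\|q\|_\infty/L. \tag{5}$$

**Lemma 3.** *Fix a class of length $k$, a layer $l$, and a block of level $\alpha>l$ containing $n$ edited copies of $W_l$. Condition on $W_l$, with $|W_l|\le b_l$. With probability at least $1-\theta^{-3k}/n$, the block beats the layer for every member of the class.*

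**Moving an Alignment Outward.** Take a reduced alignment with at most $\Lambda$ intervals. Call a level $\alpha$ *free* if no interval ends in either territory $\alpha$. These two territories are then covered by intervals $I_{j_0}$ and $I_{j_1}$ with $j_0\le j_1$.

Choose $j^*\in[j_0,j_1]$ minimizing $|\omega_j|$, and use $w=\omega_{j^*}$ in (2). Then $p_j\ge0$ on $[j_0,j_1]$, and the gain of $j^*$ is identically zero. Call an index $j_0<j<j_1$

- *cheap* if $p_j\le(A_\alpha-2\eta)|q_j|$;
- *long* if it is not cheap and $n_j>N_\alpha$;
- *tight* otherwise.

A *cluster* is a maximal sequence of consecutive tight indices. Its pairs $(p_j,q_j)$ form a weight vector. A cluster spans at most $\Lambda N_\alpha\le2L^{0.64}$ samples. So it meets at most one layer, and in that case it lies inside that layer's territory. We call this layer its *home*. If it meets no layer, its home is layer $0$.

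**Lemma 4.** *Let the frame be sound, the core admissible and $\alpha$ free. Suppose that, for each cluster, every block of level $\alpha$ beats its home for its weight vector. Then there is an alignment of no larger cost in which one interval contains the core and no other interval meets it.*

Lemmas 3 and 4 are proved in the Appendix.

*Proof of Theorem 2.* The cost of an alignment as in Lemma 4 depends on the core only through $\sum z_i$ and $\sum z_i^2$. A probe is therefore blind if, for every admissible core, Lemma 4 applies to a reduced optimal alignment. We establish this with probability $1-o(1)$ over the edits and the noise, and in (a) also over the probes. Averaging then fixes the edits, and hence the frame.

*Part (b).* Let $D=\lfloor\log L/(2000\log\log L)\rfloor$ and $M=D+1$.

Beating is invariant under positive scaling of $v$, so take $\|q\|_\infty=1$. We may also replace each $p_j$ by $\min(p_j,4L)$. This does not decrease the best value of a placement, which is positive. Intervals of positive value must have $n_j=1$ at every modified index, so their value is the same before and after the replacement.

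Divide $(0,4L]$ into $(0,\theta/L]$ and $O(\Lambda^2)$ intervals whose endpoints have ratio at most $1+\theta$. This sorts the weight vectors of length $k$ into at most $\Lambda^{5k}$ classes.

Fix a block of level $\alpha$, a layer $1\le l<\alpha$ and a length $k\le\alpha-l$. By Lemma 3, the block fails to beat the layer for some vector of that length with probability at most
$$\Lambda^{8k}/K^{\alpha-l}\le\Lambda^{-7}.$$
For layer $0$ and any $k\le D$, the bound is $\Lambda^{8D}/b_0\le L^{-1/2}$. There are $O(\Lambda^4)$ choices of block, layer and length, so with probability $1-o(1)$ no such failure occurs.

Now take any reduced alignment with at most $D$ intervals. Let $k_l$ be the number of intervals ending in the territories $l$. The sets $[l,l+k_l)$ cover at most $D$ integers, so some $\alpha\in\{1,\dots,M\}$ avoids them all. Then $k_l\le\alpha-l$ for all $1\le l\le\alpha$. Thus $\alpha$ is free, and a cluster with home $l\ge1$ has at most $\alpha-l$ indices. Lemma 4 applies.

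*Part (a).* Let $g=\lceil40(B+2)\rceil$, $M=2g+3$ and $c\le1$. Now $\theta$ is a constant and $K$ grows as a power of $L$. For a probe and $i\ne j$, put
$$d_{ij}=\big||\omega_i|-|\omega_j|\big|/\sigma,\qquad \lambda_{ij}=\log^+(2|\omega_j|/\sigma)+\log^+(1/d_{ij}).$$
Call the probe *regular* if, for every $i$:

1. $|\omega_i|\le\sigma\Lambda$;
2. fewer than $g$ indices $j\ne i$ have $d_{ij}\le L^{-1/40}$;
3. $\sum_{j\ne i}\lambda_{ij}\le C_1\Lambda$.

The first two conditions fail with probability at most $2\Lambda e^{-\Lambda^2/2}+\Lambda^{g+1}(2L^{-1/40})^g$. Given $\omega_i$, the variables $\lambda_{ij}$ are independent. By Cauchy–Schwarz, $\mathbb E[e^{\lambda_{ij}/4}\mid\omega_i]$ is at most an absolute constant. Hence the third condition fails with probability at most $L^{-B-1}$ for a suitable $C_1=C_1(B)$. So all $R$ probes are regular with probability $1-o(1)$.

We first show that an optimal alignment of a regular probe has a free level. Use (2) with $w=\omega_i$, the entry of least absolute value. Compare with the alignment that has no overlaps and gives every $j\ne i$ a singleton. All interval sums of the series are $O(L^{0.64})$, so
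$$\sum_jp_j(n_j-1)\le\sum_j|q_j|(|s_j|+2)\le\sigma L^{0.66}.$$
If $j\ne i$ and $n_j>L^{0.77}$, then $\sigma^2d_{ij}^2\le p_j\le\sigma L^{-0.1}$, and so $d_{ij}\le L^{-1/40}$. Hence at most $g$ intervals are that long. The right endpoints therefore form at most $g+1$ groups of diameter at most $\Lambda L^{0.77}$. These groups meet at most $2g+2<M$ territories, so some level is free.

It remains to count the weight vectors of clusters, where again $w=\omega_{j^*}$. For an index $j$ in a cluster, $|w|\le|\omega_j|$. Both numbers $\log(|\omega_j\pm w|/\sigma)$ thus have absolute value at most $\lambda_{j^*j}$.

Record the signs of the $q_j$, and round $\log\sigma$ and all $\log|\omega_j\pm w|$ down to multiples of $\theta/4$. Vectors with the same record form a class. There are $O(\Lambda)$ choices for the rounded $\log\sigma$. After subtracting it, the other entries are specified by $2k$ integers of total absolute value at most $C_2\Lambda$, for an integer $C_2=C_2(B)$. The number of classes is at most
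$$O(\Lambda)\,8^k\binom{C_2\Lambda+2k}{2k}.$$
For $k\le c\log L$ and small enough $c=c(B)$, this number times $\theta^{-3k}$ is at most $\sqrt K$.

Each block contains at least $K$ copies of every lower word. By Lemma 3, with probability $1-O(\Lambda^2/\sqrt K)$ every block beats every lower layer for all these classes. This event does not depend on $\sigma$ or on the sampled probes. Lemma 4 applies. ∎

## 4 Comparisons

### 4.1 Comparing RWS with 1NN-DTW

The information lost below the threshold can be as basic as the frequency of a wave that fills almost the whole series.

**Corollary 1.** *In either setting of Theorem 2, there are two equally likely classes, each a fixed signal plus noise, with the following properties. The DTW nearest-neighbor rule makes no errors given one example per class. Every classifier that sees the test series only through the features in that setting has error at least $1/2-o(1)$.*

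*Proof.* Use the frame of Theorem 2 and the core signals $\frac25(+,-,+,-,\dots)$ and $\frac25(+,+,-,-,\dots)$. The second is obtained from the first by swapping the middle entries of each complete group of four. Couple the classes by applying the same swaps to the noise. With probability $1-o(1)$ both cores are admissible and the probes are blind, and then the features coincide. This proves the second claim.

Within a class, the DTW distance is at most $4\nu^2L\le0.01L$. Now take $x$ from the first class and $y$ from the second. Call a matched pair $(i,j)$ bad if $i$ is in the core and $x_iy_j\le0$. A bad pair costs at least $0.35^2$.

Consider the $L-o(L)$ steps of a warping path that advance within the core of $x$. Each either touches a bad pair or crosses a sign change of $y$. There are at most $L/2+o(L)$ sign changes, and each pair touches at most two steps. So the path has at least $L/4-o(L)$ bad pairs and costs more than $0.03L$. ∎

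### 4.2 Comparing Noisy and Noiseless Series

**Theorem 3.** *(a) If $D\le L/8$, there is a nonempty open set of series in $[-1,1]^L$ none of which is $D$-identifiable.*

*(b) If $D\le(\log L)^{1/4}$, then every signal with Gaussian noise of a fixed positive level fails to be $D$-identifiable with probability $1-o(1)$.*

*Proof.* Let $n=8D$, $\Gamma=100D^2$ and $\beta=\Gamma^{-n^2}/2$. Call a stretch $x_{a+1},\dots,x_{a+n}$ *steep* if
$$\beta\Gamma^{t^2}<(-1)^tx_{a+t}<2\beta\Gamma^{t^2}\qquad(1\le t\le n).$$
By Lemma 5 in the Appendix, a series with a steep stretch is not $D$-identifiable. This proves (a). In (b), each of $\lfloor L/n\rfloor$ disjoint stretches is steep independently, with probability at least $\exp(-O(D^3\log 2D))\ge L^{-1/2}$. ∎

Thus noise lowers the required length from linear to logarithmic. Part (b) shows that, under Gaussian noise, a constant $D$ loses information for every signal.

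## 5 Conclusions and Future Work

For noisy bounded signals and polynomially many features, RWS becomes lossless at probe length $\Theta(\log L)$. Below that length it can miss almost the entire series. The results describe the information in the features and do not prescribe practical parameters: the exponent of $R$ is large, and the decoder is nonlinear.

Several questions remain open: (i) whether polynomially many features suffice at constant $\sigma$, where we prove only that the exact kernel is lossless; (ii) whether designed probes can gain the factor $\log\log L$ left by Theorem 2(b); (iii) how the threshold depends on $\nu$; and (iv) what happens for the absolute-value cost or with a warping window.

## 6 Appendix

### 6.1 Proof of Lemma 1

By Chernoff bounds, with probability $1-Le^{-\Omega(m)}$ every window of length $m$ has $\sum|\xi_i|\ge\nu m/4$ and $\sum\xi_i^2\le4m$. Every window then has $\sum(|\mu_i|+|\xi_i|)^2\le9m$ and $\sum|x_i|\le3m$. In particular $\|x\|_\infty\le r$. Condition on such magnitudes $|\xi_i|$. The signs remain independent and uniform.

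Fix $t$ and let $u_j=\operatorname{sgn}\xi_{t+j}$. For $t'\ne t$, the terms of $\sum_ju_jx_{t'+j}$ are martingale differences, in increasing order of $j$ if $t'<t$ and in decreasing order otherwise. By Azuma's inequality, this sum exceeds $\nu m/16$ with probability at most $e^{-\nu^2m/4608}$. The same bound holds for the event $\sum_ju_j\mu_{t+j}<-\nu m/16$.

For large $C$, a union bound gives, for all $t\ne t'$,
$$\sum_ju_j(x_{t+j}-x_{t'+j})\ge\nu m/8.$$
On $Q_u$ we have $|q_{j+1}-8\sigma u_j|\le\sigma\nu/12$. By (3), the cost of $\pi_{t'}$ exceeds that of $\pi_t$ by at least $\sigma\nu m-\sigma\nu m/2-3\sigma>0$. Proposition 1 excludes all other alignments. ∎

### 6.2 Proof of Lemma 2

All coordinates of a box lie in $[-6\sigma,6\sigma]$. A probe therefore falls in a given box with probability at least $L^{-1}(c_0L^{-2})^2(c_0\nu)^m$, for an absolute constant $c_0>0$. For suitable $B_0$, every box receives at least $L^3$ probes with probability $1-o(1)$. Conditioned on lying in a box, a probe has independent coordinates, each with density $O(L)$.

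Let $\|f\|=1$ and $\delta=L^{-6}$. Choose a coordinate with a coefficient of absolute value one, and fix the others. This leaves a quadratic $a\omega^2+a'\omega+a''$ in one variable. If $|a|\ge1/(24\sigma)$, the set where its absolute value is at most $\delta$ has measure $O(\sqrt{\delta\sigma})$. Otherwise $|a'|=1$, the derivative has absolute value at least $1/2$ on $[-6\sigma,6\sigma]$, and the measure there is at most $4\delta$. In both cases
$$\Pr\big(|f|\le\delta\mid Q_u\big)=O(L^{-3/2}).$$

We make this uniform in $f$ by the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5). For $n$ independent samples and a family with shatter coefficient $\mathcal S(n)$, some empirical frequency differs from its probability by more than $\gamma$ with probability at most $8\mathcal S(n)e^{-n\gamma^2/32}$.

Each set $\{|f|\le\delta\}$ is an intersection of two halfspaces in the variables $(\omega_j,\omega_j^2)$, so $\mathcal S(n)\le n^{O(m)}$. With $\gamma=1/(2L)$ and $n\ge L^3$, the failure probability is $e^{-\Omega(L)}$. A union bound over the $2^m$ boxes finishes the proof. ∎

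### 6.3 Proof of Lemma 3

Let $v$ be the member in (5), and put $P=\sum|q_j|n_j$ and $E=\sum p_j(n_j-1)$. Whenever $\sum n_j\le L$ and $|s_j|\le2n_j$, every member $v'$ satisfies
$$|G_{v'}-G_v|\le5\theta P+\theta E. \tag{6}$$
Let $V$ be the maximum of $\tilde G=G_v+5\theta P+\theta E$ over placements in the layer. It suffices to find intervals in the block with $G_{v'}\ge V$ for all $v'$.

**Finding a good copy.** For each edited copy, form a *virtual layer* from the signal $A_lW_l$ and the noise on the copy's original letters. These virtual layers and the real layer are independent and identically distributed. They are also independent of the insertions and of the noise on inserted letters. In each virtual layer choose a placement maximizing $\tilde G$.

Call the copy *lucky* if its insertions fit this placement in the following sense.

- The slots at the boundaries of the intervals receive exactly one letter for each wildcard that belongs there in the order of indices. If there are no intervals, use the first slot.
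- The letter for a wildcard $j$ has the sign of $q_j$, and its noise satisfies $\operatorname{sgn}(q_j)\xi\ge(1-\theta)\nu$.
- At most $4\theta(n_j-1)$ letters are inserted in the interior of interval $j$.

For each interval, the last condition has probability at least $1/2$ by Markov's inequality. Given the virtual layer, a copy is therefore lucky with probability at least $(1-\theta)^{k+1}(\theta^2/4)^k\ge\theta^{3k}$.

Let $U$ be the conditional probability, given $V$, that a virtual layer has maximum at least $V$. That maximum has the same law as $V$, so $\Pr(U\le a)\le a$ for all $a\ge0$. The probability that no lucky copy has maximum at least $V$ is thus at most
$$\mathbb E(1-\theta^{3k}U)^n\le\int_0^1e^{-n\theta^{3k}a}\,da\le\theta^{-3k}/n.$$

**Using the larger amplitude.** Take such a copy, and let $P$, $E$ and $X=\sum q_js_j$ refer to its virtual placement. Comparison with the placement of all wildcards gives
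$$X\ge(1-\theta)E+\tfrac12\sum|q_j|-5\theta P.$$
Since $E+\frac12\sum|q_j|\ge P/2$ and $X\le2P$, we obtain $X\ge0.4P$ and $E\le3P$. The noise, counted as $\pm\nu$ for a wildcard, contributes at most $\nu P$ to $X$. So the signal contributes at least $P/4$.

In the lucky copy, the placement becomes $k$ consecutive intervals of the actual series. The amplitude is multiplied by $A_\alpha/A_l\ge1+4\eta$, which adds at least $\eta P$ to $G_v$. The noise on wildcard letters loses at most $\theta P$. The interior insertions lose at most $8\theta P+4\theta E\le20\theta P$.

The insertions at most double $P$ and $E$, so by (6) passing from $v$ to $v'$ loses at most $16\theta P$. Finally, $\tilde G-G_v\le8\theta P$ for the virtual placement. The actual intervals therefore have
$$G_{v'}\ge V+(\eta-45\theta)P\ge V.\qquad∎$$

### 6.4 Proof of Lemma 4

Write $A,Z,N$ for $A_\alpha,Z_\alpha,N_\alpha$. If $j_0<j^*$, we move the indices strictly between them into the left layer $\alpha$, shorten $I_{j_0}$, and extend $I_{j^*}$ to the left. If $j^*<j_1$, we do the same on the right. Afterwards $I_{j^*}$ alone covers the core.

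The new intervals do not overlap, so the first sum in (2) does not increase. It remains to show that the total gain on each side does not decrease. We treat the left side.

**The new intervals.** Let $\bar q$ be the largest $|q_j|$ among $j_0$ and the cheap indices in $(j_0,j^*)$, attained at $j^\circ$.

- If $j^\circ=j_0$, all indices use zone $Y_2$ when $q_{j_0}\ge0$, and zone $Y_4$ otherwise.
- If $j^\circ>j_0$, use the pair $(Y_1,Y_2)$ when $q_{j^\circ}\ge0$, and $(Y_3,Y_4)$ otherwise. The index $j^\circ$ receives the run between these two zones. Smaller indices use the first zone and larger indices the second.

A cluster with first index $j$ receives the intervals that beat its home in block $j$ of its zone. Every remaining index $j\in[j_0,j^*)$ receives block $j$ of its zone.

Clusters are maximal, so each gap between assigned intervals adjoins an interval whose index is not tight. Extend that interval over the gap. The interval $I_{j_0}$ keeps its left end, and $I_{j^*}$ extends left to meet its predecessor.

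Every cheap or long index other than $j^\circ$ now lies within one zone. If $j^\circ>j_0$, it has its run and at most $2Z$ further samples.

**Clusters.** Samples outside the layers have absolute value at most $1/2$, and $p_j\ge|q_j|/2$. Deleting such a sample from an old interval therefore does not decrease its gain.

Trim each old interval that meets the home to its part in the home. Trim every other interval to one sample and replace it by a wildcard. Among equal singletons, replace all but one by wildcards. None of these steps decreases the gain, and the result is a placement in the home. By hypothesis, the new intervals of the cluster gain at least as much.

**Long indices.** By (4), $|s_j|\le(A-3\eta)n_j$. Since $j$ is not cheap, its old gain is at most $-\eta p_jN$. Its new gain is at least $-(2|q_j|+p_j)Z\ge-5p_jZ$. This is larger, because $N=KZ$ and $\eta K>5$.

**Cheap indices and $j_0$.** By (4), the old gain of a cheap index is at most $\bar qZ$. If the index is not $j^\circ$, its new gain is at least $-3\bar qZ$. If it is $j^\circ$, its new gain is at least
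$$\bar q\big(AN-\sqrt{N\Lambda}\big)-(A-2\eta)\bar qN-6\bar qZ\ge\bar q(2\eta N-7Z).$$

The interval $I_{j_0}$ loses a final piece $J$. Since $p_{j_0}\ge0$, its gain changes by at least $-q_{j_0}\sum_{i\in J}x_i$. The signal on the runs contributes $0$, $-AN$, $0$ or $AN$ to this sum, according as $j_0$ uses $Y_1$, $Y_2$, $Y_3$ or $Y_4$.

Everything else contributes at most $7Z$ in absolute value: $5Z$ from the signal in the zones, $Z$ from the noise in the layer, and $Z$ from the rest of $J$ by (4). The change in the gain of $j_0$ is thus at least $\bar q(N/2-7Z)$ if $j^\circ=j_0$, and at least $-7\bar qZ$ otherwise.

In both cases, the cheap indices and $j_0$ together improve by at least $\bar q(2\eta N-8\Lambda Z)\ge0$.

The signs of the four runs read the same backward. The argument for the right side is therefore identical, with $j_1$ in place of $j_0$ and $Y_{6-i}$ in place of $Y_i$. Clusters keep their orientation. ∎

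### 6.5 Steep Stretches

**Lemma 5.** *A series containing a steep stretch is not $D$-identifiable.*

*Proof.* Rescale so that $\beta=1$, and number the positions so that the stretch is $1,\dots,n$. Its partial sums $S_t=x_1+\dots+x_t$ satisfy $\frac12\Gamma^{t^2}\le(-1)^tS_t\le3\Gamma^{t^2}$.

Fix a probe of length at most $D$. Among the reduced optimal alignments, take one with $(n_1,n_2,\dots)$ lexicographically largest. The first interval containing two samples of the stretch starts at or before position $D$. We claim that it contains $D$, $D+1$ and $D+2$.

Suppose instead that it ends by position $D+1$. List it together with all later intervals that are not singletons. If every two successive listed intervals $I_j,I_{j+k}$ had $n_{j+k}<4k$, the alignment would end by position $6D+1<n$. So there is a first pair with $n_{j+k}\ge4k$. For this pair, $t=\max I_j$ satisfies $t\ge2$ and $t+4k\le6D+1$.

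For $-1\le\tau\le3k$, modify the alignment as follows. Let $I_j$ end at $t+\tau$, give the next $k-1$ indices consecutive singletons, and let $I_{j+k}$ start immediately after them. Use (2) with $w=\omega_{j+k}$. For $0\le i<k$, put
$$c_i=2(\omega_{j+i+1}-\omega_{j+i}),\qquad h_i=S_t+s_{j+1}+\dots+s_{j+i},$$
where the sums $s$ belong to the original alignment. Then $|h_i|\le3\Gamma^{(t+i)^2}$. Also put
$$F(\tau)=\sum_ic_iS_{t+\tau+i},\qquad \Psi(\tau)=\max_i|c_i|\Gamma^{(t+\tau+i)^2}.$$

The modification creates no overlaps. By summation by parts, it increases the cost by at most $p_j\tau+F(\tau)-\sum_ic_ih_i$. If all $c_i$ vanish, then $p_j=0$, and $\tau=1$ contradicts the lexicographic choice. So $\Psi(0)>0$, and optimality gives
$$p_j\tau+F(\tau)\ge-3D\,\Psi(0).$$
Taking $\tau=-1$ yields $p_j\le6D\,\Psi(0)$. Therefore
$$F(\tau)\ge-21D^2\,\Psi(0)\qquad(0\le\tau\le3k). \tag{7}$$

The function $\log_\Gamma\Psi(\tau)-\tau^2$ is a maximum of at most $k$ affine functions whose slopes differ by at least $2$. It has at most $k-1$ breakpoints, so it is affine on some interval $[3a,3a+3]$ with $a\in\{0,\dots,k-1\}$. At both $\tau=3a+1$ and $\tau=3a+2$, the same term of $\Psi$ exceeds all others by a factor of at least $\Gamma^2$.

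The signs of the partial sums alternate, so the corresponding term of $F$ is negative at one of these two points. At that point
$$F(\tau)\le-\big(\tfrac12-3D\Gamma^{-2}\big)\Psi(\tau)\le-\tfrac14\Gamma\,\Psi(0)=-25D^2\,\Psi(0).$$
This contradicts (7) and proves the claim.

Hence, as long as the stretch remains steep, every feature depends on $(x_D,x_{D+1},x_{D+2})$ only through their sum and their sum of squares. These three values are not all equal, so the triples with the same two sums form a circle. A small move along this circle keeps the stretch steep and changes no feature. ∎
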